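\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\og}{\mathsf{OG}}
\newcommand{\Def}{\mathsf{Def}}
\newcommand{\KL}{\mathrm{KL}}
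\newcommand{\Var}{\mathrm{Var}}

\title{Finding Is Almost as Cheap as Checking:\\ Proper Omniprediction from $\eps^{-2-o(1)}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Tian, and Yang \cite{HTY25} learned an $\eps$-omnipredictor for single-index models (SIMs) with Lipschitz links from $\approx\eps^{-4}$ samples. Their predictor has $\approx\eps^{-2}$ heads, and they asked whether it can be \emph{proper}, i.e., a single SIM. Proper omnipredictors are now known to exist \cite{BHHJT26}, but the known methods for learning one also use $\approx\eps^{-4}$ samples.

We show that $\eps^{-2-o(1)}$ samples suffice to learn a proper omnipredictor, in any dimension and against all monotone links, Lipschitz or not. The exponent $2$ is optimal, even for one loss and improper learners.

We derive this from a general theorem. Consider any problem that has a solution under every distribution on a finite domain $\cZ$, and suppose that each \emph{fixed} solution can be checked by empirical averages over $m$ samples. Then a solution can be \emph{found} from $m\cdot(m\log|\cZ|)^{o(1)}$ samples, however large or irregular the solution space is. The theorem also applies to general convex comparator classes, to stationary points of non-convex risks, and to Bayesian adaptive data analysis. Its proof rests on a new regularity lemma for mixtures of i.i.d.\ sequences. Our results concern samples only, and our learners are not computationally efficient.
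\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{omnipredictor} \cite{GKRSW22} is trained before the loss function is known. Once a loss is revealed, a fixed post-processing of its predictions must do as well as the best comparator for that loss. A basic case is that of single-index models \cite{GHKRW23,HTY25}. Here the data are pairs $(\vx,y)\sim\cD$, with $\vx$ in the unit ball $\ball\subset\R^d$ and $y\in\{0,1\}$. Each nondecreasing link $\sigma:[-1,1]\to[0,1]$ has a matching loss $\ell_\sigma(t,y)=\int_0^t(\sigma(\tau)-y)\,d\tau$. We seek one predictor $p$ such that, for post-processings $k_\sigma$ fixed in advance,
\begin{equation}\label{eq:omni}
\E[\ell_\sigma(k_\sigma(p(\vx)),y)]\le\E[\ell_\sigma(\vw\cdot\vx,y)]+\eps\quad\text{for all links }\sigma\text{ and all }\vw\in\ball.
\end{equation}
Nothing else is assumed about $\cD$. We call $p$ \emph{proper} if it is itself a SIM, i.e., $p(\vx)=\rho(\vu\cdot\vx)$ for a nondecreasing $\rho$ and some $\vu\in\ball$.

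\paragraph{Proper omniprediction for SIMs.}
Hu, Tian, and Yang \cite{HTY25} achieved \eqref{eq:omni} for $\beta$-Lipschitz links by combining $\approx\eps^{-2}$ iterates of the Isotron. Their dimension-free sample bound is $\widetilde O(\beta^2\eps^{-4})$, and they posed proper omniprediction as an open goal.

Later work has improved the sample bound and the number of heads separately. Rates of order $\eps^{-2}$ are available for improper omnipredictors in several settings \cite{OKK25,GT25,HTY26,NR26}. Bateni et al.\ \cite{BHHJT26} proved that a proper omnipredictor always exists. They also learn one from $\widetilde O(\eps^{-2})$ samples when the links are, in effect, bi-Lipschitz. That bound is quadratic in the ratio of the largest slope to the smallest, so for links that are only Lipschitz it again gives $\approx\eps^{-4}$. This leaves the following question.
\begin{equation}\label{q:1}
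\textit{Does insisting on a single index make omniprediction polynomially more costly in samples?}
\end{equation}

\paragraph{Finding versus checking.}
A fixed predictor $p$ can be checked from $O(\eps^{-2})$ samples. It is enough to estimate its \emph{omnigap} \cite{HTY25}, which measures how the residual $p(\vx)-y$ correlates with linear functions and with monotone functions of $p(\vx)$. But as $p$ ranges over all SIMs, the monotone functions of $p(\vx)$ include all halfspaces. So there is no dimension-free uniform convergence, and a solution computed from a sample may overfit it. Earlier analyses smooth the halfspaces, which is the source of the extra factor $\eps^{-2}$.

The same difficulty arises whenever a fixed-point theorem supplies a solution for every distribution, and each solution is easy to check, but there are too many candidates for a union bound.
\begin{equation}\label{q:2}
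\textit{If a solution always exists, does finding one take many more samples than checking one?}
\end{equation}

\subsection{Our results}

We answer both questions in the negative.

\paragraph{Proper omniprediction.} Our first result determines the exponent of the sample complexity.

\begin{theorem}[Informal, see Theorem~\ref{thm:sim}]\label{thm:intro-sim}
For every constant $\gamma>0$, there is a learner that uses $O(\eps^{-2-\gamma})$ samples and, with probability $0.99$, returns a single SIM satisfying \eqref{eq:omni} for all nondecreasing links. The bound does not depend on $d$.
\end{theorem}

A single loss already requires $\Omega(\eps^{-2})$ samples (Remark~\ref{rem:lower}). Thus, up to a subpolynomial factor, one can compete with every generalized linear model using one index and the data needed to fit one such model. The comparator links may have flat parts and jumps. If they are instead $\beta$-Lipschitz and onto $[0,1]$, the learned link can be made $\beta$-Lipschitz too (Remark~\ref{rem:lip}).

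\paragraph{Finding is almost as cheap as checking.}
Theorem~\ref{thm:intro-sim} follows from a statement that does not mention losses or linear functions. Call a family $\cF$ of bounded tests \emph{$(m,\eps)$-checkable} if the empirical averages over $m$ samples are uniformly $\eps$-accurate on $\cF$ (Definition~\ref{def:check}).

\begin{theorem}[Informal, see Theorem~\ref{thm:find}]\label{thm:intro-find}
Attach to each distribution $\cQ$ on a finite set $\cZ$ an arbitrary $(m,\eps)$-checkable family $\cF_\cQ$. For every constant $\gamma>0$, given $O\big(m\,(m\log|\cZ|/\eps)^\gamma\big)$ samples from any $\cD$, one can output a $\cQ$ that, with probability $0.99$, agrees with $\cD$ up to $O(\eps)$ on every test in its own family $\cF_\cQ$.
\end{theorem}

To apply this to a search problem, fix a solution for each $\cQ$, and let $\cF_\cQ$ be the tests that certify it. The solution attached to the output then works for $\cD$. The map $\cQ\mapsto\cF_\cQ$ need not be continuous, and the union of the families may contain every test on $\cZ$.

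The size of the solution space does not appear in the bound. The description length $\log|\cZ|$ of one data point appears with an arbitrarily small exponent. For comparison, differential privacy gives $\widetilde O(\sqrt{\log|\cZ|}\,\eps^{-3})$ samples when the families are small \cite{HR10,BNSSSU16}. In that case Theorem~\ref{thm:intro-find} gives $(\log|\cZ|)^{o(1)}\eps^{-2-o(1)}$.

\paragraph{Further consequences.}
Proper omniprediction against any convex comparator class on a finite domain has, up to the same subpolynomial overhead, the sample complexity given by the Rademacher complexity of the class (Proposition~\ref{prop:convex}). An $\eps$-stationary point of a non-convex population risk can be found from $(\log|\cZ|)^{o(1)}\eps^{-2-o(1)}$ samples, whatever the number of parameters (Corollary~\ref{cor:stationary}). In the Bayesian model of adaptive data analysis, $q$ adaptive queries can be answered from almost as few samples as $q$ fixed ones (Corollary~\ref{cor:ada}).

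All of these results are information-theoretic, and the hidden constants grow rapidly as $\gamma\to0$.

\subsection{Overview of approach}

\paragraph{Making the posterior concentrate.}
By the minimax theorem, we may assume that $\cD$ is drawn from a known prior. We look for a summary $W$ of the data such that, given $W$, the value of every test is concentrated. We then output $\cQ=\E[\cD\mid W]$. Since $\cF_\cQ$ is determined by $W$, concentration applies to it.

Taking $W$ to be the whole sample does not work. Let a data point be $(x,f_1(x),\dots,f_t(x))$, where $x$ is uniform in a large finite field. Let $f_j$ be a secret random polynomial of degree at most $j$, whose coefficient of $x^j$ is $0$ or $1$. After $j\le t$ samples there are typically two equally likely candidates for $f_j$, and one test separates them. New data can thus \emph{create} tests whose values are uncertain. A good summary has to leave some information out.

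\paragraph{An information-theoretic potential.}
We treat a batch of $m$ samples as one observation $z$, with law $P=\cD^m$. We aim for a posterior under which every side information $Y$ about $P$ satisfies
\begin{equation}\label{eq:sdpi}
I(z;Y)\le\lambda\, I(P;Y)+\Delta,
\end{equation}
with $\lambda$ and $\Delta$ small. This rules out an uncertain test, because such a test gives one bit about $P$ that a single observation nearly reveals.

We measure progress by the largest violation of a version of \eqref{eq:sdpi} in which $P$ is replaced by $n$ observations. By the chain rule, this potential drops whenever we add to $W$ some $U$ that says much about a fresh observation and not much more about $P$.

\paragraph{Extracting a violation from samples.}
The main step is to turn a violating $Y$, which we cannot observe, into such a $U$. We draw many copies of $Y$ from its conditional law given a batch $S$ of observations. There are two cases.

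If the copies keep revealing new information about a point of $S$, then together they form a much larger violation on a smaller batch. This can happen only a few times in a row, because the potential is bounded. Otherwise the copies already carry information about $Y$ itself, and we add them to $W$. This too can happen only a few times, because $Y$ carries little information. So the process ends, and it can only end when what we have added predicts a fresh observation about as well as $Y$ did.

\subsection{Related work}

\paragraph{Omniprediction.}
The Isotron and its Lipschitz version are due to \cite{KS09,KKKS11}. The omnigap \cite{HTY25} is a one-sided form of the loss outcome indistinguishability of \cite{GHKRW23}. The work closest to Theorem~\ref{thm:intro-sim} is \cite{BHHJT26}. The existence of proper omnipredictors is their result, and Lemma~\ref{lem:exist} below is a version of it in the form that we need. Their general learner, like ours, has no polynomial time guarantee. The improper learner of \cite{HTY25} is efficient. Tests that depend on the full description of a predictor appear in the outcome indistinguishability hierarchy of \cite{DKRRY21}.

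\paragraph{Adaptive data analysis.}
Reusing a sample for adaptively chosen tests is the subject of \cite{DFHPRR15,BNSSSU16}. The lower bounds of \cite{HU14,SU15} use an analyst who holds secrets about $\cD$. They do not apply here, since our tests depend only on the output. Elder \cite{Eld16} proposed a Bayesian model that removes this asymmetry, and showed that the posterior mean and noisy versions of it still fail. The polynomial example above is in the spirit of his constructions. Computational lower bounds in a related model are given in \cite{NST23}.

\paragraph{Pinning and data processing.}
The pinning lemma \cite{Mon08,RT12} makes two observations nearly independent by conditioning on others, whose number is proportional to the entropy of one observation. Theorem~\ref{thm:regular} reaches the different conclusion \eqref{eq:sdpi} from a number of observations that is subpolynomial in that entropy. With $\Delta=0$, \eqref{eq:sdpi} is a strong data processing inequality \cite{AG76,AGKN13}, and Lemma~\ref{lem:poincare} adapts its classical relation to maximal correlation. Our potential has the form of the information bottleneck objective \cite{TPB99}. Conditionally independent copies are a standard device for proving information inequalities \cite{ZY98}.

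\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $z_{[n]}=(z_1,\dots,z_n)$. We write $I$ for mutual information and $\KL$ for relative entropy. Constants in $O_\gamma(\cdot)$ depend only on $\gamma$. For distributions $\pi,\nu$ and an event $B$, data processing gives
\begin{equation}\label{eq:fano}
\KL(\pi\,\|\,\nu)\ge\pi(B)\log\frac1{\nu(B)}-\log2 .
\end{equation}
For a nonempty family $\cF$ of functions $\cZ\to[-1,1]$, let $\norm{\cD-\cQ}_\cF=\sup_{f\in\cF}|\E_\cD f-\E_\cQ f|$. This is a seminorm, and it is at most the $\ell_1$ distance.

\begin{definition}[Checkable family]\label{def:check}
The family $\cF$ is \emph{$(m,\eps)$-checkable} if, for every distribution $\cD$ on $\cZ$, the empirical distribution $X$ of $m$ i.i.d.\ samples satisfies $\E\norm{X-\cD}_\cF^2\le\eps^2$.
\end{definition}

\subsection{Omniprediction preliminaries}

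\begin{model}[Agnostic SIM]\label{model:sim}
We receive i.i.d.\ samples from an arbitrary distribution $\cD$ on $\ball\times\{0,1\}$. The comparators are $\vx\mapsto\vw\cdot\vx$ for $\vw\in\ball$. The losses are $\ell_\sigma$ for $\sigma\in\cS$, the set of all nondecreasing maps $[-1,1]\to[0,1]$.
\end{model}

If features and weights have norm at most $L$ and $R$, rescaling replaces $\eps$ by $\eps/(LR)$. We write $\cS_\beta$ for the $\beta$-Lipschitz members of $\cS$. The formula for $\ell_\sigma(t,v)$ makes sense for all $v\in[0,1]$, and it is convex and $1$-Lipschitz in $t$.

For a smoothing parameter $\alpha>0$, which will be a constant multiple of $\eps$, we use the post-processings
\begin{equation}\label{eq:post}
k_\sigma(v)=\arg\min_{t\in[-1,1]}\Big\{\ell_\sigma(t,v)+\frac\alpha2t^2\Big\}.
\end{equation}
They do not depend on the data. A similar smoothing is used in \cite{HTY25}.

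\begin{definition}[Omnigap]
Let $\cK$ be the set of nondecreasing Lipschitz maps $[0,1]\to[-1,1]$, with any Lipschitz constant. For a class $\cC$ of functions $\cX\to[-1,1]$ and a predictor $p:\cX\to[0,1]$, let
\[
\og_\cD(p)=\sup_{k\in\cK,\ c\in\cC}\ \E_{(x,y)\sim\cD}\big[(p(x)-y)(k(p(x))-c(x))\big].
\]
\end{definition}

\begin{lemma}[cf.\ \cite{GHKRW23,HTY25}]\label{lem:og}
Each $k_\sigma$ is nondecreasing and $\frac1\alpha$-Lipschitz. For all $\sigma\in\cS$ and $c\in\cC$,
\[
\E_\cD[\ell_\sigma(k_\sigma(p(x)),y)]\le\E_\cD[\ell_\sigma(c(x),y)]+\og_\cD(p)+\frac\alpha2 .
\]
\end{lemma}
\begin{proof}
The objective in \eqref{eq:post} is $\alpha$-strongly convex. Comparing its values at $t=k_\sigma(v)$ and $t'=k_\sigma(v')$ gives $\alpha(t-t')^2\le(v-v')(t-t')$, which proves the first claim. For the second, use $\ell_\sigma(t,y)=\ell_\sigma(t,v)+(v-y)t$ and $\ell_\sigma(k_\sigma(v),v)\le\ell_\sigma(t,v)+\frac\alpha2$, with $v=p(x)$ and $t=c(x)$.
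\end{proof}

\section{Regularizing a Prior from Few Observations}\label{sec:regular}

In this section $\Omega$ is a finite set. A \emph{prior} is the law of a random distribution $P$ on $\Omega$ that takes finitely many values. \emph{Observations} are i.i.d.\ draws from $P$.

A \emph{summary} is a finite-valued random variable $W$ computed from some observations and independent coins. The computation may depend on the prior. Observations not used by $W$ are \emph{fresh}, so they are independent of $W$ given $P$. An \emph{extension} of $W$ is a summary $(W,U)$, where $U$ is computed from $W$, new observations, and coins.

\begin{definition}[Regular prior]
A prior is \emph{$(\lambda,\Delta)$-regular} if $I(z;Y)\le\lambda I(P;Y)+\Delta$ for an observation $z$ and every finite-valued $Y$ that is independent of $z$ given $P$.
\end{definition}

\begin{theorem}[Regularity lemma]\label{thm:regular}
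For every $\gamma>0$ there is $\theta>0$ such that the following holds. Let $\Delta\in(0,1)$ and $\Lambda=\max(2,\log|\Omega|)/\Delta$. Every prior has a summary $W$ of $O_\gamma(\Lambda^\gamma)$ observations such that, with probability at least $0.99$, the conditional law of $P$ given $W$ is $(\frac18\Lambda^{-\theta},\Delta)$-regular.
\end{theorem}

We define the potential in Section~\ref{ssec:witness}, show how to decrease it in Section~\ref{ssec:extract}, and prove Theorem~\ref{thm:regular} in Section~\ref{ssec:epochs}.

\subsection{Witnesses and the defect}\label{ssec:witness}

\begin{definition}[Witness and defect]
Let $W$ be a summary and let $z_1,\dots,z_n$ be fresh. An \emph{$n$-witness} for $W$ is a finite-valued random variable $Y$, together with a joint law of $(W,z_{[n]},Y)$ that is invariant under permuting $z_1,\dots,z_n$. Its \emph{gain} is $I(z_1;Y\mid W)$ and its \emph{size} is $I(z_{[n]};Y\mid W)$. The \emph{defect} of $W$ is
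\[
\Def_W(n,\lambda)=\sup_{n\text{-witnesses}}\ \{\textup{gain}-\lambda\cdot\textup{size}\}\ \in[0,\log|\Omega|].
\]
\end{definition}

The learner never observes a witness. It uses only the joint law, which is fixed before any data are drawn. Below, $z$ without a subscript is an observation that is fresh for every summary under discussion.

\begin{lemma}\label{lem:chain}
For every extension $(W,U)$,
\[
\Def_{W,U}(n,\lambda)\le\Def_W(n,\lambda)-I(z;U\mid W)+\lambda I(P;U\mid W).
\]
\end{lemma}
\begin{proof}
Let $Y$ be an $n$-witness for $(W,U)$ with gain $g$ and size $h$. Then $(U,Y)$ is an $n$-witness for $W$. By the chain rule its gain is $I(z;U\mid W)+g$ and its size is $I(z_{[n]};U\mid W)+h$. Since $z_{[n]}$ is independent of $(W,U)$ given $P$, we have $I(z_{[n]};U\mid W)\le I(P;U\mid W)$. Take the supremum over $Y$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}[Grow or learn]\label{lem:dichotomy}
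Suppose that $W$ has an $N$-witness with gain $g$ and size $h$. For all integers $1\le n<N$ and $M\ge1$, one of the following holds.
\begin{enumerate}
\item[(G)] $W$ has an $n$-witness with gain at least $Mg/2$ and size at most $Mh$.
\item[(L)] There is an extension $(W,U)$ that uses $n$ new observations and has $I(P;U\mid W)\le Mh$. It has an $(N-n)$-witness with gain at least $g-I(z;U\mid W)$ and size at most $h-g/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the witness, $S=z_{[n]}$, and $S'=(z_{n+1},\dots,z_N)$. Using independent coins, draw $Y_1,\dots,Y_M$ from the conditional law of $Y$ given $(W,S)$. Given $(W,S)$, the variables $Y,Y_1,\dots,Y_M$ are then i.i.d. Hence, for $l\le M$,
\begin{equation}\label{eq:copies}
I(S;Y_{[l]}\mid W)\le l\cdot I(S;Y\mid W)\le Mh .
\end{equation}
For $0\le l<M$, the same fact lets us define
\[
g_l=I(z_1;Y\mid W,Y_{[l]})=I(z_1;Y_{l+1}\mid W,Y_{[l]}).
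\]

Suppose first that $g_l\ge g/2$ for all $l$. The law of $(W,S,Y_{[M]})$ is invariant under permuting $S$, so $Y_{[M]}$ is an $n$-witness. Its gain is $\sum_lg_l\ge Mg/2$, and \eqref{eq:copies} bounds its size. This is (G).

Otherwise, fix $l$ with $g_l<g/2$ and let $U=Y_{[l]}$. It is computed from $W$, $S$, and coins. So $(W,U)$ is an extension for which $S'$ is fresh, and $I(P;U\mid W)\le I(S;U\mid W)\le Mh$. Moreover,
\[
I(U;Y\mid W)=I(z_1,U;Y\mid W)-g_l\ge g-g_l\ge g/2 .
\]
The law of $(W,U,S',Y)$ is invariant under permuting $S'$, so $Y$ is an $(N-n)$-witness for $(W,U)$. By data processing, its size is
\[
I(S';Y\mid W,U)=I(S',U;Y\mid W)-I(U;Y\mid W)\le I(S',S;Y\mid W)-g/2=h-g/2 .
\]
Its gain is
\[
I(z_N;Y\mid W,U)=I(z_N;U,Y\mid W)-I(z_N;U\mid W)\ge g-I(z;U\mid W).
\]
This is (L).
\end{proof}

\subsection{Decreasing the defect}\label{ssec:extract}

In this subsection, $n,J,C,\kappa$ are positive integers and
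\begin{equation}\label{eq:params}
C\ge2,\qquad\kappa\ge8\cdot4^J,\qquad0<\lambda\le\frac1{2C\kappa^4}.
\end{equation}

\begin{lemma}[Extraction]\label{lem:extract}
Suppose that $W$ has an $n\kappa^{2J}$-witness with gain $G$ and size at most $\kappa G$, where $C^JG>2\Def_W(n,\lambda)$. Then some extension $(W,U)$, using at most $n\kappa^{2J}$ new observations, satisfies
\[
\Def_{W,U}(n,\lambda)\le\Def_W(n,\lambda)-G/4 .
\]
\end{lemma}
\begin{proof}
For $0\le j\le J$, let
\[
N_j=n\kappa^{2(J-j)},\qquad G_j=C^jG,\qquad H_j=4^j\kappa G_j\le\kappa^2G_j/8 .
\]
We extend the summary in phases $j=0,\dots,J-1$. At the start of phase $j$, the current summary has an $N_j$-witness with gain at least $G_j$ and size at most $H_j$. This holds for $j=0$ by assumption.

\emph{One phase.} While the current witness has gain at least $G_j/2$, apply Lemma~\ref{lem:dichotomy} with $N_{j+1}$ in place of $n$ and with $M=4C$.

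In case (L), pass to the extension and its witness. This lowers the size by at least $G_j/4$, and sizes are nonnegative. So case (L) occurs at most $4H_j/G_j\le\kappa^2/2$ times. The phase therefore uses at most $N_j/2$ observations. Its witness always involves at least $N_j/2>N_{j+1}$ fresh observations, as the lemma requires.

In case (G), we obtain an $N_{j+1}$-witness with gain at least $4C\cdot G_j/4=G_{j+1}$ and size at most $4CH_j=H_{j+1}$. We then move to the next phase. If instead the gain falls below $G_j/2$, we stop the whole process.

\emph{Information spent.} Let $U$ be everything added to $W$ up to the end of phase $j$. By the chain rule and $C\ge2$,
\[
I(P;U\mid W)\le\sum_{i\le j}\frac{\kappa^2}2\cdot4CH_i\le\frac{C\kappa^4}4\sum_{i\le j}G_i\le\frac{C\kappa^4}2G_j .
\]
By \eqref{eq:params}, this gives
\begin{equation}\label{eq:spent}
\lambda I(P;U\mid W)\le G_j/4 .
\end{equation}

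\emph{The process stops.} Suppose that all $J$ phases end in case (G). The last witness involves $N_J=n$ observations, so $\Def_{W,U}(n,\lambda)\ge G_J-\lambda H_J\ge\frac34G_J$. Lemma~\ref{lem:chain} and \eqref{eq:spent} then give $\Def_W(n,\lambda)\ge G_J/2$, contrary to assumption.

So in some phase $j$ the gain falls from at least $G_j$ to below $G_j/2$. In each step of type (L), the gain falls by at most the information that the step adds about $z$. By the chain rule, $I(z;U\mid W)\ge G_j/2$. Lemma~\ref{lem:chain} and \eqref{eq:spent} now show that the defect drops by at least $G_j/4\ge G/4$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $D>0$ and suppose that $\Def_W(n,\lambda)\le D$. Then some extension $W'$, using at most $2C^Jn\kappa^{2J}$ new observations, satisfies $\Def_{W'}(n\kappa^{2J},1/\kappa)\le2D/C^J$.
\end{lemma}
\begin{proof}
While the conclusion fails, the current summary has an $n\kappa^{2J}$-witness with some gain $G>2D/C^J$ and size at most $\kappa G$. Lemma~\ref{lem:extract} then lowers the defect at $(n,\lambda)$ by more than $D/(2C^J)$. That defect starts at most $D$ and stays nonnegative, so this happens at most $2C^J$ times.
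\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}\label{ssec:epochs}

We chain together a constant number of epochs. Each one divides the defect by a much larger factor than the one by which it multiplies $n$.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Set
\[
T=\lceil3/\gamma\rceil,\qquad a=T+5,\qquad\theta=\frac1{T^2a^T},\qquad\kappa=8\cdot4^{a^T}\lceil\Lambda^\theta\rceil,\qquad B=\kappa^{a^T}.
\]
Then $200\,\Lambda^{1/T^2}\le B\le O_\gamma(\Lambda^{1/T^2})$. For $0\le e\le T$, let $\kappa_e=\kappa^{a^{T-e}}$. We construct summaries $W_e$ with
\[
\Def_{W_e}(B^{2e},1/\kappa_e)\le\Delta\Lambda\,(2/B^T)^e .
\]
The empty summary serves as $W_0$, because $\Delta\Lambda\ge\log|\Omega|$.

For $e\ge1$, apply Lemma~\ref{lem:epoch} to $W_{e-1}$ with $\kappa_e$ in place of $\kappa$, and with
\[
n=B^{2(e-1)},\qquad J=a^e,\qquad C=\kappa_e^T,\qquad\lambda=1/\kappa_{e-1}=\kappa_e^{-(T+5)} .
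\]
These satisfy \eqref{eq:params}. Since $\kappa_e^J=B$ and $C^J=B^T$, the lemma gives $W_e$ using at most $2B^{T+2e}$ new observations.

Thus $W=W_T$ uses at most $2TB^{3T}=O_\gamma(\Lambda^\gamma)$ observations. As $B^{T^2}\ge100\cdot2^T\Lambda$, it satisfies
\begin{equation}\label{eq:final}
\Def_W(B^{2T},1/\kappa)\le\Delta/100 .
\end{equation}

Call a value $w$ \emph{bad} if the law of $P$ given $W=w$ is not $(1/\kappa,\Delta)$-regular. Generate $Y$ from $(P,W)$, using a channel that violates regularity when $W$ is bad and a constant otherwise. This is a $B^{2T}$-witness of size at most $I(P;Y\mid W)$. Its gain exceeds $1/\kappa$ times its size by at least $\Delta\Pr[W\text{ is bad}]$. By \eqref{eq:final}, $W$ is bad with probability at most $0.01$. Finally, $1/\kappa\le\frac18\Lambda^{-\theta}$.
\end{proof}

\section{Finding Is Almost as Cheap as Checking}\label{sec:find}

We now prove the general theorem. We show in Section~\ref{ssec:conc} that regular priors concentrate, and remove the prior in Section~\ref{ssec:minimax}.

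\begin{theorem}\label{thm:find}
Let $\gamma>0$ and $\eps,\delta\in(0,\frac12)$, and let $\cZ$ be a finite set with $|\cZ|\ge2$. For each distribution $\cQ$ on $\cZ$, let $\cF_\cQ$ be an $(m,\eps)$-checkable family. There is a randomized estimator that, for every distribution $\cD$ on $\cZ$, uses
\[
O_\gamma\left(m\Big(\frac{m\log|\cZ|}\eps\Big)^\gamma\log\frac1\delta\right)
\]
samples and, with probability at least $1-\delta$, outputs $\cQ$ with $\norm{\cQ-\cD}_{\cF_\cQ}=O_\gamma(\eps)$.
\end{theorem}

Throughout this section, $\Omega=\cZ^m$ and $P=\cD^m$, so one observation is a batch of $m$ samples. We identify priors on $P$ with priors on $\cD$.

\subsection{Regular priors concentrate}\label{ssec:conc}

\begin{lemma}\label{lem:poincare}
Suppose that the prior is $(\lambda,\Delta)$-regular with $\lambda\le\frac14$. Let $F$ be a function of $\cD$ with values in $[0,2]$, and let $\widehat F$ be a function of an observation $z$. Then
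\[
\Var(F)\le2\,\E(F-\widehat F)^2+16\Delta .
\]
\end{lemma}
\begin{proof}
Generate a sign $Y$ from $\cD$ with $\E[Y\mid\cD]=(F-\E F)/2$, so that $Y$ is uniform. The relative entropy of a sign with mean $s$ from a uniform sign lies in $[s^2/2,s^2]$. Hence $I(\cD;Y)\le\frac14\Var(F)$ and $I(z;Y)\ge\frac18\Var(\E[F\mid z])$.

Regularity now gives $\Var(\E[F\mid z])\le\frac12\Var(F)+8\Delta$. Substitute this into
\[
\Var(F)=\Var(\E[F\mid z])+\E(F-\E[F\mid z])^2\le\Var(\E[F\mid z])+\E(F-\widehat F)^2.\qedhere
\]
\end{proof}

Lemma~\ref{lem:poincare} handles one test at a time. To handle a whole family, we first use regularity to find a small ball of constant mass.

\begin{lemma}\label{lem:conc}
Let $\eps\le\frac12$, and suppose that the prior is $(\lambda,\eps^2)$-regular with $\lambda\le\frac18$. Let $t\ge0$ be an integer with $(2\lambda)^t\log|\Omega|\le1$. Then every $(m,\eps)$-checkable family $\cF$ satisfies
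\[
\E\norm{\cD-\E\cD}_\cF\le152\cdot3^t\eps .
\]
\end{lemma}
\begin{proof}
Write $\norm{\cdot}$ for $\norm{\cdot}_\cF$, and $B(\cdot,r)$ for its closed balls. Let $X$ be the empirical distribution of the batch $z$, and let $\nu$ be the unconditional law of $X$. By Markov's inequality,
\begin{equation}\label{eq:near}
\Pr[X\in B(\cD,2\eps)\mid\cD]\ge\tfrac12 .
\end{equation}
So for $r\ge2\eps$, the quantity $\psi(r)=\E\log\frac1{\nu(B(\cD,r))}$ is finite. By \eqref{eq:fano} and \eqref{eq:near},
\[
\log|\Omega|\ge I(X;\cD)\ge\tfrac12\psi(2\eps)-\log2 ,
\]
and so $\psi(2\eps)\le2\log|\Omega|+2$.

Fix $r\ge2\eps$. Given $\cD$, draw $Y$ from $\nu$ conditioned on $B(\cD,r)$. The relative entropy of this conditional law from $\nu$ has expectation $\psi(r)$, so $I(\cD;Y)\le\psi(r)$.

By \eqref{eq:near}, given $Y$ we have $X\in B(Y,2r)$ with probability at least $\frac12$. Also $B(Y,2r)\subseteq B(\cD,3r)$. Hence \eqref{eq:fano} gives
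\[
I(z;Y)\ge I(X;Y)\ge\tfrac12\,\E\log\frac1{\nu(B(Y,2r))}-\log2\ge\tfrac12\psi(3r)-\log2 .
\]
By regularity, $\psi(3r)\le2\lambda\psi(r)+2\eps^2+2\log2\le2\lambda\psi(r)+2$. Iterating $t$ times, we get, for $r=2\cdot3^t\eps$,
\[
\psi(r)\le(2\lambda)^t\cdot2\log|\Omega|+2\sum_{i\ge0}4^{-i}\le5 .
\]
So some fixed $\cD_0$ has $\nu(B(\cD_0,r))\ge e^{-5}$.

Let $F=\norm{\cD-\cD_0}$ and $\widehat F=\norm{X-\cD_0}$. Checkability gives $\E(F-\widehat F)^2\le\eps^2$, and then Lemma~\ref{lem:poincare} gives $\Var(F)\le18\eps^2$. It follows that $\E(\widehat F-\E F)^2\le36\eps^2$. Since $\widehat F\le r$ with probability at least $e^{-5}$, we have
\[
\E F\le r+6e^{5/2}\eps\le r+74\eps .
\]
By convexity $\norm{\E\cD-\cD_0}\le\E F$. Therefore $\E\norm{\cD-\E\cD}\le2\E F\le152\cdot3^t\eps$.
\end{proof}

\begin{proposition}\label{prop:bayes}
Let $\gamma>0$ and $\eps\in(0,\frac12)$. There are $s=O_\gamma(m(m\log|\cZ|/\eps)^\gamma)$ and $r=O_\gamma(\eps)$ such that every prior on $\cD$ admits a finite-valued estimator $\cQ$, using $s$ samples, with the following property. For every assignment $\cQ\mapsto\cF_\cQ$ of $(m,\eps)$-checkable families,
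\[
\Pr\big[\norm{\cQ-\cD}_{\cF_\cQ}>r\big]\le0.02 .
\]
The probability is over $\cD$, the samples, and the estimator's coins.
\end{proposition}
\begin{proof}
Let $W$ be the summary from Theorem~\ref{thm:regular}, applied with $\Delta=\eps^2$ and with $\gamma/2$ in place of $\gamma$. Output $\cQ=\E[\cD\mid W]$.

With probability at least $0.99$, the posterior given $W$ is $(\frac18\Lambda^{-\theta},\eps^2)$-regular. Condition on such a value of $W$, which fixes $\cF_\cQ$. Since $\Lambda\ge\log|\Omega|$, Lemma~\ref{lem:conc} applies to this posterior with $t=\lceil1/\theta\rceil$. The claim follows from Markov's inequality with $r=15200\cdot3^t\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:find}}\label{ssec:minimax}

\begin{proof}
Take $s$ and $r$ from Proposition~\ref{prop:bayes}. Let $\mathcal N$ be a finite set of distributions on $\cZ$ that is $\min(\eps,0.01/s)$-dense in $\ell_1$.

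To each finite-valued randomized estimator using $s$ samples, associate its vector of failure probabilities $\Pr[\norm{\cQ-\cD}_{\cF_\cQ}>r]$, indexed by $\cD\in\mathcal N$. These vectors form a convex subset of $[0,1]^{\mathcal N}$. By Proposition~\ref{prop:bayes}, for every prior on $\mathcal N$ some vector has average at most $0.02$. By the minimax theorem, some vector has all coordinates at most $0.03$. Fix the corresponding estimator.

Replacing an arbitrary $\cD$ by its nearest point in $\mathcal N$ changes the law of the sample by at most $0.01$ in total variation. It changes each distance $\norm{\cQ-\cD}_{\cF_\cQ}$ by at most $\eps$. So for every $\cD$, the estimator has error at most $r+\eps$ with probability at least $0.96$.

To raise the confidence, run it $O(\log\frac1\delta)$ times independently, obtaining candidates $\cQ_i$. Then draw $O(\log\frac1\delta)$ fresh batches of size $m$, with empirical distributions $X_j$. For each $i$ and $j$, the number $\norm{\cQ_i-X_j}_{\cF_{\cQ_i}}$ is within $2\eps$ of the error of $\cQ_i$ with probability at least $\frac34$.

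By Hoeffding's inequality and a union bound, two events hold together with probability $1-\delta$: some candidate has error at most $r+\eps$, and for every $i$ the median over $j$ is within $2\eps$ of the error of $\cQ_i$. The candidate with the smallest median then has error at most $r+5\eps$.
\end{proof}

\section{Proper Omniprediction}\label{sec:omni}

We treat convex classes on finite domains in Section~\ref{ssec:convex}, and reduce SIMs to that case in Section~\ref{ssec:sim}.

\subsection{Convex classes on finite domains}\label{ssec:convex}

Let $\cX$ be finite, and let $\cC\subseteq[-1,1]^\cX$ be nonempty, compact, and convex. To apply Theorem~\ref{thm:find}, we need a solution for every distribution and a way to check it.

The first of these is essentially due to \cite{BHHJT26}, and inequality \eqref{eq:kkks} below is a form of Lemma~1 of \cite{KKKS11}. We include a proof for completeness.

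\begin{lemma}[Existence]\label{lem:exist}
For every $\alpha>0$ and every distribution $\cQ$ on $\cX\times\{0,1\}$, there are $c\in\cC$ and $\rho\in\cS_{1/\alpha}$ with $\og_\cQ(\rho\circ c)\le\alpha$.
\end{lemma}
\begin{proof}
Expectations are under $\cQ$. For $c\in\cC$, let $\rho_c$ minimize $\E(\rho(c(x))-y)^2$ over the compact convex set $\cS_{1/\alpha}$, and let $p_c=\rho_c\circ c$. By strict convexity, $p_c$ is uniquely determined on the support of $x$. If $c_i\to c$, then every uniform limit point of $\rho_{c_i}$ is a minimizer for $c$. So on that support, $p_c$ depends continuously on $c$.

Define $v_c\in\R^\cX$ by $v_c(x')=\E[(p_c(x)-y)\mathbf 1_{x=x'}]$. By Brouwer's theorem, the map sending $c$ to the Euclidean projection of $c-v_c$ onto $\cC$ has a fixed point. Call it $c$, and write $\rho=\rho_c$ and $p=p_c$. The optimality condition for the projection says that
\begin{equation}\label{eq:vi}
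\E[(p(x)-y)(c(x)-c'(x))]\le0\quad\text{for all }c'\in\cC .
\end{equation}

Let $k:[0,1]\to\R$ be nondecreasing and Lipschitz, and set
\[
\rho^s(t)=\rho(t)+s\big(t-\alpha\rho(t)-k(\rho(t))\big).
\]
For small $s>0$, the map $v\mapsto(1-s\alpha)v-sk(v)$ is nondecreasing and $(1-s\alpha)$-Lipschitz. So $\rho^s$ is nondecreasing, with Lipschitz constant at most $(1-s\alpha)/\alpha+s=1/\alpha$. Clipping $\rho^s$ to $[0,1]$ keeps these properties and does not increase its squared error. Hence the squared error of $\rho^s$ is at least that of $\rho$. Differentiating at $s=0$ gives
\begin{equation}\label{eq:kkks}
\E\big[(p(x)-y)\big(\alpha p(x)+k(p(x))-c(x)\big)\big]\le0 .
\end{equation}
Add \eqref{eq:vi} and \eqref{eq:kkks}, and use $|(p(x)-y)p(x)|\le1$.
\end{proof}

For the checking step, let $\xi_1,\dots,\xi_m$ be independent uniform signs, and define the Rademacher complexity
\[
\mathfrak R_m(\cC)=\sup_{x_1,\dots,x_m\in\cX}\Big(\E\sup_{c\in\cC}\Big|\frac1m\sum_{i\in[m]}\xi_ic(x_i)\Big|^2\Big)^{1/2}.
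\]

\begin{lemma}[Checking]\label{lem:check}
Fix $p:\cX\to[0,1]$. Let $\cF_p$ consist of the tests $(p(x)-y)k(p(x))$ for $k\in\cK$ and $(p(x)-y)c(x)$ for $c\in\cC$. Then $\cF_p$ is $(m,\,2\mathfrak R_m(\cC)+12/\sqrt m)$-checkable. For all $\cD$ and $\cQ$,
\[
\og_\cD(p)\le\og_\cQ(p)+2\norm{\cD-\cQ}_{\cF_p}.
\]
\end{lemma}
\begin{proof}
The second claim holds because each function in the definition of the omnigap is a difference of two tests. For the first, by symmetrization it suffices to fix a sample and show that $\sup_{f\in\cF_p}|\frac1m\sum_i\xi_if(x_i,y_i)|$ has $L_2$ norm at most $\mathfrak R_m(\cC)+6/\sqrt m$.

Since $|p(x_i)-y_i|\le1$, the contraction principle bounds the contribution of $\cC$ by $\mathfrak R_m(\cC)$. For $\cK$, sort the sample by $p(x_i)$. The sequence $k(p(x_i))$ is then monotone and lies in $[-1,1]$. Summation by parts gives
\[
\Big|\sum_{i\le m}\xi_i(p(x_i)-y_i)k(p(x_i))\Big|\le3\max_{j\le m}\Big|\sum_{i\le j}\xi_i(p(x_i)-y_i)\Big| .
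\]
By Doob's inequality, the right side has $L_2$ norm at most $6\sqrt m$.
\end{proof}

\begin{proposition}\label{prop:convex}
Let $\gamma>0$, $\alpha\in(0,\frac1{30})$, and $\delta\in(0,\frac12)$. Let $m\ge\alpha^{-2}$ satisfy $\mathfrak R_m(\cC)\le\alpha$. From
\[
O_\gamma\Big(m\,\big(m\log(2|\cX|)\big)^\gamma\log\frac1\delta\Big)
\]
samples of any $\cD$, one can find $c\in\cC$ and $\rho\in\cS_{1/\alpha}$ such that $\og_\cD(\rho\circ c)=O_\gamma(\alpha)$ with probability at least $1-\delta$. In that event, $\rho\circ c$ is an $O_\gamma(\alpha)$-omnipredictor against $\cC$ for all matching losses.
\end{proposition}
\begin{proof}
For each $\cQ$ on $\cZ=\cX\times\{0,1\}$, fix a predictor $p_\cQ$ given by Lemma~\ref{lem:exist}, and let $\cF_\cQ=\cF_{p_\cQ}$. By Lemma~\ref{lem:check}, this family is $(m,14\alpha)$-checkable.

Apply Theorem~\ref{thm:find} with $\gamma/2$ in place of $\gamma$, and return $p_\cQ$ for its output $\cQ$. The sample bound follows from $1/\alpha\le\sqrt m$. Lemma~\ref{lem:check} gives $\og_\cD(p_\cQ)\le\alpha+2\norm{\cD-\cQ}_{\cF_\cQ}=O_\gamma(\alpha)$. The last claim is Lemma~\ref{lem:og}.
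\end{proof}

\subsection{Single-index models}\label{ssec:sim}

We first reduce the dimension to a polynomial in $1/\eps$. Any polynomial would do, since the dimension enters Proposition~\ref{prop:convex} only with exponent $\gamma$.

\begin{lemma}\label{lem:span}
In Model~\ref{model:sim}, let $V$ be the span of the features of $n_0=O(\alpha^{-2}\log\frac1\delta)$ samples, and let $\Pi$ be the orthogonal projection onto $V$. With probability at least $1-\frac\delta2$,
\[
\E[\ell_\sigma(\Pi\vw\cdot\vx,y)]\le\E[\ell_\sigma(\vw\cdot\vx,y)]+2\alpha\quad\text{for all }\sigma\in\cS,\ \vw\in\ball .
\]
\end{lemma}
\begin{proof}
Write $\sigma=\int_0^1\mathbf 1[\sigma>v]\,dv$. This shows that $\ell_\sigma(t,y)$ is an average of the functions $(t-\tau)_+-(-\tau)_+-yt$ over thresholds $\tau\in[-1,1]$.

The classes $\{(\vw\cdot\vx-\tau)_+\}$ and $\{y\,\vw\cdot\vx\}$ are bounded. By the contraction inequality, both have Rademacher complexity $O(n_0^{-1/2})$. McDiarmid's inequality then shows that, with probability $1-\frac\delta2$, the empirical and population losses differ by at most $\alpha$ for every $(\sigma,\vw)$. The claim follows because $\vw$ and $\Pi\vw$ have the same empirical loss.
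\end{proof}

\begin{theorem}\label{thm:sim}
In Model~\ref{model:sim}, let $\gamma>0$ and $\eps,\delta\in(0,\frac12)$. There are $\alpha=\Theta_\gamma(\eps)$ and a learner that uses
\[
O_\gamma\left(\Big(\frac{\log(1/\delta)}{\eps^2}\Big)^{1+\gamma}\right)
\]
samples and outputs $\vu\in\ball$ and $\rho\in\cS_{1/\alpha}$. With probability at least $1-\delta$, the predictor $p(\vx)=\rho(\vu\cdot\vx)$ satisfies \eqref{eq:omni} for all $\sigma\in\cS$ and $\vw\in\ball$, with the post-processings \eqref{eq:post}.
\end{theorem}
\begin{proof}
Take $V$ and $\Pi$ from Lemma~\ref{lem:span}. Let $\cX\subseteq V\cap\ball$ be an $\alpha^3$-net of $V\cap\ball$ with $|\cX|\le(3/\alpha^3)^{n_0}$. Let $\tilde\vx$ be the point of $\cX$ nearest to $\Pi\vx$, with ties broken in a fixed order. Then
\begin{equation}\label{eq:round}
|\vw\cdot\vx-\vw\cdot\tilde\vx|\le\alpha^3\quad\text{for all }\vw\in V\cap\ball .
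\end{equation}

Let $\cC$ be the class of linear functions on $\cX$ with weights in $V\cap\ball$. It has $\mathfrak R_m(\cC)\le m^{-1/2}$. Apply Proposition~\ref{prop:convex} to fresh samples of $(\tilde\vx,y)$, with $m=\lceil\alpha^{-2}\rceil$, failure probability $\frac\delta2$, and $\gamma/3$ in place of $\gamma$. This returns $\rho\in\cS_{1/\alpha}$ and $\vu\in V\cap\ball$. The sample bound holds because $m\log(2|\cX|)=O(\alpha^{-5}\log\frac1\delta)$.

Suppose that both steps succeed, and fix $\sigma$ and $\vw$. The map $k_\sigma\circ\rho$ is $\alpha^{-2}$-Lipschitz, and $\ell_\sigma$ is $1$-Lipschitz. Therefore
\begin{align*}
\E[\ell_\sigma(k_\sigma(\rho(\vu\cdot\vx)),y)]
&\le\E[\ell_\sigma(k_\sigma(\rho(\vu\cdot\tilde\vx)),y)]+\alpha&&\text{by \eqref{eq:round}}\\
&\le\E[\ell_\sigma(\Pi\vw\cdot\tilde\vx,y)]+O_\gamma(\alpha)&&\text{by Proposition~\ref{prop:convex}}\\
&\le\E[\ell_\sigma(\Pi\vw\cdot\vx,y)]+O_\gamma(\alpha)&&\text{by \eqref{eq:round}}\\
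&\le\E[\ell_\sigma(\vw\cdot\vx,y)]+O_\gamma(\alpha)&&\text{by Lemma~\ref{lem:span}.}
\end{align*}
Choose $\alpha$ to be a small enough multiple of $\eps$, depending only on $\gamma$.
\end{proof}

\begin{remark}[Optimality]\label{rem:lower}
Take $d=1$, $\vx\equiv1$, $\sigma\equiv\frac12$, and $\E y=\frac12\pm2\eps$. The action $t$ has expected loss $\mp2\eps t$, so any action satisfying \eqref{eq:omni} reveals the sign of the bias. For small $\eps$ and $\delta$, this takes $\Omega(\eps^{-2}\log\frac1\delta)$ samples, for proper and improper learners alike.
\end{remark}

\begin{remark}[Keeping the Lipschitz constant]\label{rem:lip}
Suppose that the comparator links are $\beta$-Lipschitz and onto $[0,1]$, so that $\beta\ge\frac12$. Then the learned link can be taken in $\cS_\beta$, with the same sample bound. If $\beta\ge1/\alpha$ there is nothing to prove.

Otherwise, run the proof of Lemma~\ref{lem:exist} over $\cS_\beta$, so that $1/\beta$ replaces $\alpha$ in \eqref{eq:kkks}. As in \cite{HTY25}, post-process by the inverse of $\sigma'(t)=(1-2\alpha)\sigma(t)+\alpha(t+1)$, for which $|\ell_{\sigma'}-\ell_\sigma|\le2\alpha$. This inverse is $\frac1\alpha$-Lipschitz, minimizes $\ell_{\sigma'}(\cdot,v)$, and has the form $v/\beta+k(v)$ with $k$ nondecreasing. By \eqref{eq:vi} and \eqref{eq:kkks}, its terms in $\og_\cQ$ are at most $0$. The rest of the proof is unchanged.
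\end{remark}

\section{Further Consequences and Open Questions}\label{sec:more}

\subsection{Stationary points}

For a non-convex risk in $d$ parameters, uniform convergence of gradients gives $\widetilde O(d\eps^{-2})$ samples \cite{MBM18}, and variance reduction gives $O(\eps^{-3})$ \cite{FLLZ18}. Both bounds assume smoothness. Theorem~\ref{thm:find} replaces these dependences by a subpolynomial one on the length of a data point. The result also covers vector fields that are not gradients.

\begin{corollary}\label{cor:stationary}
Let $\Theta\subset\R^d$ be nonempty, compact, and convex, with normal cones $N_\Theta(\cdot)$. Let $\vg:\Theta\times\cZ\to\R^d$ be continuous in its first argument, with $\norm{\vg}\le1$. From $O_\gamma(\eps^{-2}(\log|\cZ|/\eps)^\gamma\log\frac1\delta)$ samples of any $\cD$, one can find $\vw\in\Theta$ such that, with probability at least $1-\delta$,
\[
\operatorname{dist}\big(-\E_{x\sim\cD}\,\vg(\vw,x),\ N_\Theta(\vw)\big)\le\eps .
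\]
\end{corollary}
\begin{proof}
For each $\cQ$, Brouwer's theorem applied to the projected step gives a point $\vw_\cQ$ with $-\E_\cQ\,\vg(\vw_\cQ,x)\in N_\Theta(\vw_\cQ)$. The family $\cF_\cQ=\{x\mapsto\vu\cdot\vg(\vw_\cQ,x):\vu\in\ball\}$ is $(m,m^{-1/2})$-checkable. Apply Theorem~\ref{thm:find} with $m=\Theta_\gamma(\eps^{-2})$ and with $\gamma/3$ in place of $\gamma$.
\end{proof}

\subsection{Bayesian adaptive data analysis}

In the model of \cite{Eld16}, $\cD$ is drawn from a public prior. An analyst with no other information about $\cD$ adaptively asks for the means of $q\ge2$ functions $\cZ\to[-1,1]$.

\begin{corollary}\label{cor:ada}
Let $m=\lceil\eps^{-2}\log q\rceil$. For every finitely supported prior there is a curator, using $O_\gamma(m(m\log|\cZ|)^\gamma)$ samples, that answers all $q$ queries of any analyst to within $\eps$ with probability at least $0.98$.
\end{corollary}
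\begin{proof}
By Hoeffding's inequality and a union bound, any $q$ tests are $(m',O(\sqrt{\log q/m'}))$-checkable. Take $m'=\Theta_\gamma(m)$. The curator computes $\cQ$ as in Proposition~\ref{prop:bayes} and answers each query $f$ by $\E_\cQ f$. This estimator does not depend on the analyst. Once the analyst's coins are fixed, the set of queries asked is a function $\cF_\cQ$ of $\cQ$, so the proposition applies.
\end{proof}

\subsection{Open questions}

We do not know whether the factor $\Lambda^\gamma$ in Theorem~\ref{thm:regular} can be made polylogarithmic for $\lambda=\frac18$. By Lemma~\ref{lem:conc}, a version with $\lambda=\Lambda^{-\Omega(1)}$, or a sharper concentration argument, would be needed to turn such a bound into $\widetilde O(\eps^{-2})$ samples for proper omniprediction. Our learners also rely on the minimax theorem and on an unrestricted search for witnesses. It would be useful to know for which problems an efficient algorithm can reach the same exponent.

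\end{document}
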